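# A nearly quadratic lower bound for column generation with a pricing oracle on set partitioning master problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many columns must be generated in the worst case to solve the linear relaxation of a unit-cost set partitioning problem with $m$ rows, when the columns are accessible only through an exact pricing oracle. Every algorithm, randomized or not, needs $\Omega(m^2/\log^{10}m)$ columns, whatever dual vectors it uses. A classical cutting-plane method needs $O(m^2\log m)$. For an absolute accuracy $\varepsilon\le m^{-21}$, the number is $m\min\{m,\log(1/\varepsilon)\}$ up to powers of $\log m$. Testing membership in a binary polytope by linear optimization also takes a nearly quadratic number of calls in the worst case.

*Keywords:* Column generation; Master problem; Set partitioning; Oracle complexity; Tailing-off

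## 1. Introduction

Our object of study is the *master problem* (*MP*) of a set partitioning model with unit costs:

$$z^\star:=\min\ \mathbf 1^\intercal\boldsymbol\lambda\quad\text{s.t.}\quad \mathbf A\boldsymbol\lambda=\mathbf 1\ \ [\boldsymbol\pi],\qquad \boldsymbol\lambda\ge\mathbf 0. \tag{1}$$

The matrix $\mathbf A$ has $m$ rows and distinct binary columns, which include the unit vectors. The other columns are known only through a *pricing oracle*. Given any $\boldsymbol\pi\in\mathbb R^m$ and $j\ge1$, it returns the $j$ columns $\mathbf a$ of smallest reduced cost $1-\boldsymbol\pi^\intercal\mathbf a$, whether negative or not, with ties broken lexicographically. Such a call counts as $j$ generated columns. All other computation is free. The model thus allows any stabilization device and any way of optimizing the dual variables.

Let $Q(m,\varepsilon)$ be the smallest worst-case expected number of generated columns, among the randomized algorithms that estimate $z^\star$ within $\varepsilon$ with probability at least $2/3$ on every instance.

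**Notation.** Bold letters denote vectors and matrices, $\mathbf e_i$ is a unit vector, and $[n]:=\{1,\dots,n\}$. Logarithms are in base 2, and $\log(1/0):=\infty$. The *score* of a binary vector $\mathbf x$ under weights $\mathbf u$ is $\mathbf u^\intercal\mathbf x$. All unspecified constants are absolute.

Bouarab, Desaulniers, Desrosiers and Gauthier [2] solve a master problem through linear fractional approximations in which the dual variables are optimized. Motivated by the quick progress observed on set partitioning models, they prove that the minimum reduced cost converges super-geometrically in the number of approximations. Each approximation is itself solved by column generation, however. This leaves the question of how much the best choice of dual variables can achieve *per generated column*. We prove that, for large $m$ and $0\le\varepsilon\le m^{-21}$,

$$\Omega\!\left(\frac{m}{\log^4m}\min\Big\{\log\frac1\varepsilon,\ \frac{m}{\log^6m}\Big\}\right)\ \le\ Q(m,\varepsilon)\ \le\ O\!\left(m\min\Big\{\log\frac1\varepsilon,\ m\log m\Big\}\right). \tag{2}$$

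The lower bound is the contribution, and the upper bound follows from the center of gravity method. Although a basis has only $m$ columns, nearly $m^2$ may have to be generated. In this sense, tailing-off belongs to the problem itself.

Several related bounds are known. For general convex functions, $\Omega(m\log(1/\varepsilon))$ oracle calls are necessary [17], also with randomization [3]. The hard functions use coefficients whose length grows with $\log(1/\varepsilon)$, whereas every coefficient in (1) is zero or one. Klein and Young [13] bound from below the number of iterations of Dantzig–Wolfe-type algorithms for packing and covering, but their bound stays below $\sqrt m$. Maass and Turán [15] obtain a quadratic bound for learning a threshold function on the cube, where an adversary may return any counterexample and not necessarily the most violated one. Dadush, Végh and Zambelli [5] give exact oracle algorithms governed by a condition number. They also exclude deterministic bounds in the dimension alone when the coefficients are unrestricted. In the other direction, Jiang [11] shows that a near-linear number of calls suffices when the minimizers are small integer vectors, so discrete structure can help considerably. We know of no earlier superlinear lower bound for (1) with exact pricing that applies to all algorithms.

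The usual constructions hide a subgradient in the convex hull of others. This is impossible for binary columns, since each is an extreme point. Our main tool is a random binary encoding of integer vectors. Against this encoding, any weight vector behaves like a *linear* function of the encoded vector, down to exponentially small tail probabilities.

Section 2 develops the encoding and Section 3 builds the hard instances. Section 4 derives (2) and some special cases.

## 2. The encoding scheme

Throughout Sections 2 and 3, $n$ is a sufficiently large power of two, and

$$D:=2\log n,\qquad L:=10\log n,\qquad M:=2^L=n^{10},\qquad B:=DL.$$

We first encode one integer, then compare tail probabilities, and finally encode a vector.

### 2.1. Blocks

A *block* is an array of $B$ bits $x_{jb}$, with $j\in[D]$ and $0\le b<L$. Its $j$th *share* is the number $\sum_b2^bx_{jb}\in\{0,\dots,M-1\}$. Its *value* is

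$$\sum_{j,b}2^b\,(x_{jb}-\tfrac12),$$

which is an integer because $D$ is even. For an integer $y$ with $|y|\le M$, let $\nu_y$ be the uniform distribution on the blocks of value $y$. Complementing all bits maps $\nu_y$ to $\nu_{-y}$. This is additive secret sharing over the integers; see [1] for the use of such schemes against restricted tests.

**Proposition 1.** *Let $|y|,|y'|\le M$.*

*(a) Under $\nu_y$, three bits from three different shares take any prescribed pattern with probability at least $1/16$.*

*(b) The joint distributions of any $D-1$ shares under $\nu_y$ and under $\nu_{y'}$ are at total variation distance at most $2|y-y'|/M$.*

**Proof.** Let $f$ be the probability mass function of the centered sum of $D-3$ independent uniform shares. It is supported on $\mathbb Z+\frac12$, symmetric, and log-concave, with its maximum at $\pm\frac12$.

We claim that $f(t)\ge f(\frac12)/2$ for $|t|\le3M$. Otherwise, log-concavity gives $f(t+3M)\le f(t)/2$ for all $t>0$, so $[0,3M]$ has probability at least $1/4$. By the Berry–Esseen theorem, this probability is $O(D^{-1/2})$ uniformly in $M$, a contradiction.

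Under $\nu_y$, the probability of given values for three shares is proportional to $f(t)$ for some $|t|\le5M/2$. These probabilities are therefore within a factor 2 of one another, and lie between $M^{-3}/2$ and $2M^{-3}$. This proves (a). It also shows that one share takes a given value with probability at most $2/M$.

For (b), the $D-1$ shares are uniform on the set $I_y$ of tuples that can be completed to a block of value $y$. A tuple of $I_y$ lies outside $I_{y'}$ only if adding $y'-y$ to the remaining share takes it out of range. Hence $|I_y\setminus I_{y'}|/|I_y|\le2|y-y'|/M$, and likewise with $y$ and $y'$ exchanged. The total variation distance is the larger of these two ratios. □

Given weights $u_{jb}$ on a block, define their *slope* as $\sigma:=u_{3,L-1}/2^{L-1}$. Define their *roughness* $\rho$ as the largest of the numbers

$$|u_{jb}-u_{j'b}|\quad(j\ne j'),\qquad\qquad |u_{1b}+u_{2b}-u_{3,b+1}|\quad(b\le L-2).$$

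**Proposition 2.** *(a) We have $|u_{jb}-\sigma2^b|\le4\rho$ for all $j,b$.*

*(b) There is a value-preserving involution on blocks that changes the score by exactly $\pm\rho$ whenever it moves a block. For $|y|\le M$, it moves a block drawn from $\nu_y$ with probability at least $1/8$.*

**Proof.** We have $|2u_{3b}-u_{3,b+1}|\le3\rho$. The errors $\eta_b:=|u_{3b}-\sigma2^b|$ thus satisfy $\eta_{L-1}=0$ and $\eta_b\le(\eta_{b+1}+3\rho)/2$. Hence $\eta_b\le3\rho$, which gives (a).

For (b), take the two or three bits at which $\rho$ is attained. Exchange the patterns $10$ and $01$ in the first case, and $110$ and $001$ in the second. Leave all other blocks unchanged, and apply Proposition 1(a). □

### 2.2. Comparison of the tails

Fix arbitrary weights on $n$ blocks, with slopes $\sigma_h$ and roughnesses $\rho_h$ for $h\in[n]$. Let $S$ index $n/8$ blocks of largest roughness. For $\mathbf y\in\mathbb Z^n$, let $T_{\mathbf y}(\tau)$ be the probability that the total score exceeds $\tau$ when the blocks are drawn independently from $\nu_{y_1},\dots,\nu_{y_n}$.

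**Proposition 3.** *There are constants $C,c_1>0$ such that the following holds with $\omega:=2^{-c_1n/\log^4n}$. Let $\mathbf y$ and $\mathbf y+\boldsymbol\delta$ be integer vectors in $[-M,M]^n$. Suppose that $\boldsymbol\delta$ vanishes on $S$, $\|\boldsymbol\delta\|_1\le M/n$, and $\boldsymbol\sigma^\intercal\boldsymbol\delta\ge0$. Then*

$$T_{\mathbf y}(\tau)\le C\,T_{\mathbf y+\boldsymbol\delta}(\tau)+\omega\qquad\text{for all }\tau\in\mathbb R.$$

The proof combines a Sperner-type count, in the spirit of Erdős [7], with a multiplicative form of Lindeberg's replacement method. Moment matching and smoothing are used for additive approximations in [6,12].

**Proof.** Let $\rho:=\min_{h\in S}\rho_h$. By Proposition 2(a), the score of a block $h\notin S$ is a constant, plus $\sigma_h$ times its value, plus a residual

$$\sum_{j,b}(u_{jb}-\sigma_h2^b)(x_{jb}-\tfrac12) \tag{3}$$

whose $B$ coefficients have absolute value at most $4\rho$. If $\rho=0$, the residuals vanish and the claim is immediate. Otherwise, scale the weights so that $\rho=1$.

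Write $Y_h$ and $Y_h'$ for the residual under $\nu_{y_h}$ and $\nu_{y_h+\delta_h}$. Both are bounded by $2B$ in absolute value. Let $Z$ be the total score of the blocks in $S$, which has the same distribution in both experiments, and put $G_0(t):=\Pr[Z>t]$. Since $\boldsymbol\sigma^\intercal\boldsymbol\delta\ge0$, there is a number $t_0$ with

$$T_{\mathbf y}(\tau)=\mathbb E\,G_0\Big(t_0-\sum_{h\notin S}Y_h\Big),\qquad T_{\mathbf y+\boldsymbol\delta}(\tau)\ge\mathbb E\,G_0\Big(t_0-\sum_{h\notin S}Y'_h\Big). \tag{4}$$

*Step 1: the tail of $Z$ decreases slowly.* Put $\gamma:=1/(8B)$. Condition on the orbit of every block in $S$ under its involution from Proposition 2(b). The number $n'$ of two-element orbits has mean at least $n/64$, so $n'\ge n/100$ except with probability $e^{-\Omega(n)}$. Given the orbits, the blocks that take their higher score form a uniformly random subset of an $n'$-element set. Adding an element to this subset increases $Z$ by at least 1.

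Let $a_k(t)$ count the $k$-element subsets for which $Z>t$. Counting inclusions gives

$$(n'-k)\,a_k(t)\le(k+1)\,a_{k+1}(t+1).$$

For $k\le(\frac12+\frac\gamma8)n'$, we have $(k+1)/(n'-k)\le(1+\gamma/2)/(1-\gamma/4)\le e^\gamma$. By Hoeffding's inequality, larger subsets have total probability at most $e^{-\gamma^2n'/32}$. Summing over $k$ and averaging over the orbits yields

$$G_0(t)\le e^\gamma G_0(t+1)+\omega_0,\qquad \omega_0=e^{-\Omega(\gamma^2n)}.$$

The nonincreasing function $G:=G_0+\omega_0/\gamma$ therefore satisfies $G(t)\le e^\gamma G(t+1)$. Consequently,

$$G(t')\le e^{\gamma(|t-t'|+1)}G(t)\qquad\text{for all }t,t'. \tag{5}$$

*Step 2: smoothing.* Let $\tilde G$ be the convolution of $G$ with the probability density $K(t):=2\gamma/(\pi\cosh2\gamma t)$. The integral $\int e^{\gamma|t|}K(t)\,dt$ is an absolute constant. By (5), $\tilde G$ and $G$ are within a constant factor of each other.

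The function $\tilde G$ extends analytically to the strip $|\operatorname{Im}\zeta|<\pi/(4\gamma)$. For real $t$ and complex $\zeta$ with $|\zeta|\le1/(2\gamma)=4B$, taking real parts gives

$$|\cosh2\gamma(t+\zeta)|\ge e^{-1}\cos(1)\cosh2\gamma t.$$

Thus $|K(t+\zeta)|\le6K(t)$, and

$$|\tilde G(t+\zeta)|\le6\,\tilde G(t)\qquad(|\zeta|\le4B). \tag{6}$$

By Cauchy's estimate, the $k$th Taylor coefficient of $\tilde G$ at $t$ has absolute value at most $6\tilde G(t)(4B)^{-k}$.

*Step 3: replacement.* For $k<D$, each monomial in the $k$th power of (3) involves at most $D-1$ shares. Proposition 1(b) then gives

$$|\mathbb E\,Y_h^k-\mathbb E\,(Y_h')^k|\le4(2B)^k|\delta_h|/M.$$

For $k\ge D$, the difference is at most $2(2B)^k$. Summing the Taylor series, we find for every real $t$ that

$$|\mathbb E\,\tilde G(t-Y_h)-\mathbb E\,\tilde G(t-Y'_h)|\le24\,\tilde G(t)\big(|\delta_h|/M+2^{-D}\big).$$

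Inequality (6) also gives $\tilde G(t)\le6\tilde G(t-Y_h')$. Hence

$$\mathbb E\,\tilde G(t-Y_h)\le\big(1+144(|\delta_h|/M+n^{-2})\big)\,\mathbb E\,\tilde G(t-Y'_h).$$

Replace the independent residuals one at a time, conditioning on the others. The product of the factors is at most $e^{288/n}\le2$. Returning from $\tilde G$ to $G$ and using (4), we obtain

$$T_{\mathbf y}(\tau)\le C\big(T_{\mathbf y+\boldsymbol\delta}(\tau)+\omega_0/\gamma\big).$$

Since $\gamma^{-1}=160\log^2n$, we have $C\omega_0/\gamma\le\omega$ for a suitable $c_1$. □

### 2.3. Encoding a vector

The set $S$ depends on the weights, which the algorithm chooses. We must therefore be able to change the encoded vector while avoiding any given $n/8$ blocks. The following Fourier argument is of the kind used in [10,14].

**Proposition 4.** *There is a constant $c_0>0$ such that, for $1\le p\le c_0n/\log n$, some $\mathbf H\in\{0,1\}^{p\times n}$ has the following property. For every $S\subseteq[n]$ of size $n/8$ and every $i\in[p]$, there is a vector $\boldsymbol\delta\in\{0,\pm1\}^n$ that vanishes on $S$ and satisfies $\mathbf H\boldsymbol\delta=\mathbf e_i$.*

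**Proof.** Write $\langle t\rangle$ for the distance from $t$ to the nearest integer. Draw the columns $\mathbf H_h$ independently and uniformly. Consider a point $\mathbf t$ of the grid of mesh $1/(100p)$ on the torus $\mathbb R^p/\mathbb Z^p$, with $\langle t_i\rangle\ge1/5$ for some $i$. Flipping entry $i$ shows that $\langle\mathbf t^\intercal\mathbf H_h\rangle\ge1/10$ with probability at least $1/2$. This inequality thus holds for at least $n/4$ columns, except with probability $e^{-n/8}$.

For small $c_0$ we have $(100p)^pe^{-n/8}<1$, so one matrix works for all these grid points. By rounding to the grid, every $\mathbf t$ with some $\langle t_i\rangle\ge1/4$ satisfies $\langle\mathbf t^\intercal\mathbf H_h\rangle\ge1/12$ for at least $n/4$ columns. At least $n/8$ of them lie outside $S$.

Now let $\delta_h$, for $h\notin S$, independently equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Fourier inversion gives

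$$\Pr[\mathbf H\boldsymbol\delta=\mathbf e_i]=\int_{[-1/2,1/2]^p}\cos(2\pi t_i)\prod_{h\notin S}\cos^2(\pi\,\mathbf t^\intercal\mathbf H_h)\,d\mathbf t.$$

The integrand is negative only where $|t_i|>1/4$, and there its absolute value is at most $\cos(\pi/12)^{n/4}$. On the cube $\|\mathbf t\|_\infty\le1/(10pn)$, it is at least $1/2$. The integral is thus at least $\frac12(5pn)^{-p}-\cos(\pi/12)^{n/4}$, which is positive for small $c_0$. □

Fix such a matrix. Call $(\mathbf v,\mathbf y)\in\mathbb Z^p\times\mathbb Z^n$ *admissible* if $\|\mathbf v\|_\infty\le n^7$ and $\|\mathbf y\|_\infty\le2n^8$. Its *encoding* $\mathbf E(\mathbf v,\mathbf y)$ consists of $n+p$ independent uniformly random blocks. The first $n$ have values $\mathbf y$, and the last $p$ have values $\mathbf v-\mathbf H\mathbf y$. All these values lie in $[-M,M]$.

Both $\mathbf y$ and $\mathbf v$ are affine functions of the bits that vanish at $\frac12\mathbf 1$. For each coordinate of $\mathbf v$, the absolute values of the coefficients sum to at most $(n+1)DM\le n^{12}$.

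**Proposition 5.** *For all weights $\mathbf u$, there are $\boldsymbol\xi\in\mathbb R^p$ and $\boldsymbol\Delta\in\{0,\pm1\}^{n\times p}$, depending only on $\mathbf u$, such that*

$$\Pr[\mathbf u^\intercal\mathbf E(\mathbf v,\mathbf y)>\tau]\ \le\ C\Pr[\mathbf u^\intercal\mathbf E(\mathbf v+\mathbf g,\mathbf y+\boldsymbol\Delta\mathbf g)>\tau]+\omega$$

*for every $\tau$, whenever both pairs are admissible, $\|\mathbf g\|_1\le n^7$, and $\boldsymbol\xi^\intercal\mathbf g\ge0$.*

**Proof.** Define $S$ and $\boldsymbol\sigma$ from the weights on the first $n$ blocks. Proposition 4 provides $\boldsymbol\Delta$ with zero rows on $S$ and $\mathbf H\boldsymbol\Delta=\mathbf I$. Set $\boldsymbol\xi:=\boldsymbol\Delta^\intercal\boldsymbol\sigma$. The last $p$ blocks have the same distribution in both encodings. Condition on them and apply Proposition 3 with $\boldsymbol\delta=\boldsymbol\Delta\mathbf g$, for which $\|\boldsymbol\delta\|_1\le n^8$. □

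**Interpretation.** The weights may treat the bits in any way. Even so, moving the encoded vector in a direction favored by $\boldsymbol\xi$ loses at most a constant factor in the probability of a high score, up to the error $\omega$. A sufficiently larger sample of the moved vectors is therefore likely to contain the best score.

## 3. The hard instances

We construct two random sets of binary vectors that differ in two elements. The convex hull of one contains the center of the cube, and that of the other does not. We then show that few queries cannot tell them apart.

### 3.1. Families and layers

Let $r$ be the largest power of two with $2r\le c_0n/\log n$. Choose an integer $\ell$ with

$$1\le\ell\le\ell_{\max}:=\lfloor c_1n/(16\log^5n)\rfloor,$$

and put $p:=r+\ell\le2r$. Draw independent uniform *digits* $w_{ik}\in[n^6]$ for $i\in[r]$ and $k\in[\ell]$.

For $k\le\ell$, let $V_{ik}$ consist of the vectors $\mathbf v=(\theta\mathbf e_i,\boldsymbol\phi)\in\mathbb Z^r\times\mathbb Z^\ell$ with $|\theta|\le\ell+1-k$ and

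$$\phi_j=\theta w_{ij}\ \ (j<k),\qquad \phi_k=\theta w_{ik}+1,\qquad |\phi_j|\le n^7\ \ (j>k).$$

Let $V_{i,\ell+1}:=\{\mathbf 0\}$. For $k\le\ell$, the linear function $\psi_k(\mathbf v):=v_{r+k}-\sum_{i\le r}w_{ik}v_i$ satisfies

$$\psi_k=1\ \text{ on }V_{ik},\qquad \psi_k=0\ \text{ on }V_{ik'}\ (k'>k),\qquad |\psi_k|\le2n^7\ \text{ on }V_{ik'}\ (k'<k). \tag{7}$$

In particular, the sets $V_{i1},\dots,V_{i,\ell+1}$ are disjoint. For $k\le\ell+1$, set

$$R_k:=n^7(n+\ell+1-k),\qquad U_{ik}:=V_{ik}\times\{-R_k,\dots,R_k\}^n,\qquad N_k:=2n^{15(\ell+1-k)}.$$

All pairs in $U_{ik}$ are admissible, and $|U_{ik}|/|U_{i,k+1}|\le3e(2n^7+1)\le n^8$. With $\beta_k:=N_k/|U_{ik}|$, we thus have

$$\beta_{k+1}\le n^{-7}\beta_k,\qquad N_k\,\omega\le1. \tag{8}$$

Delete the all-one row from the Sylvester–Hadamard matrix of order $r$, and call its columns $\mathbf s_1,\dots,\mathbf s_r$. The *tag* of family $i$ is the binary vector $(\mathbf 1+\mathbf s_i)/2$. The tags average to $\frac12\mathbf 1$. The affine function

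$$\chi_i(\mathbf t):=\big(1+\mathbf s_i^\intercal(2\mathbf t-\mathbf 1)\big)/r$$

equals 1 on tag $i$ and 0 on the other tags.

Let $P_{ik}$ be the distribution of tag $i$ followed by $\mathbf E(\mathbf v,\mathbf y)$, where $(\mathbf v,\mathbf y)$ is uniform in $U_{ik}$. These vectors have dimension

$$d:=r-1+(n+p)B\le21n\log^2n.$$

For $k\le\ell$, the *layer* $X_{ik}$ consists of $N_k$ independent samples from $P_{ik}$. The *last layer* $X_{i,\ell+1}$ consists of one sample from $P_{i,\ell+1}$ and the vector obtained by complementing its blocks. Both of these vectors have distribution $P_{i,\ell+1}$. Given the digits, the layers are drawn independently.

Let $X$ be the union of all layers. Let $X^-:=X\setminus X_{i^*,\ell+1}$, where $i^*$ is uniform in $[r]$ and independent of everything else.

**Proposition 6.** *The point $\frac12\mathbf 1$ belongs to $\operatorname{conv}X$. Its $\ell_\infty$-distance from $\operatorname{conv}X^-$ is at least $n^{-20\ell}$.*

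**Proof.** The $2r$ vectors of the last layers average to $\frac12\mathbf 1$.

Consider a convex combination of $X^-$ at distance $\eta$ from $\frac12\mathbf 1$. Let $\bar{\mathbf v}$ be the same combination of the encoded vectors $\mathbf v$. Then $\|\bar{\mathbf v}\|_\infty\le n^{12}\eta$, so $|\psi_k(\bar{\mathbf v})|\le n^{19}\eta$. Let $\alpha_k$ be the total weight on the layers of index at most $k$, with $\alpha_0=0$. By (7),

$$\alpha_k-\alpha_{k-1}\le n^{19}\eta+2n^7\alpha_{k-1}.$$

Induction gives $\alpha_\ell\le n^{8\ell+11}\eta$. Evaluating $\chi_{i^*}$ shows that family $i^*$ has weight at least $1/r-2\eta$. This family has no last layer, so its weight is at most $\alpha_\ell$. Hence $\eta\ge n^{-8\ell-12}\ge n^{-20\ell}$. □

### 3.2. Each layer hides the later ones

For $k\le\ell$, call $X_{ik}$ *regular* if its samples are distinct and every open half-space of $P_{ik}$-probability at least $n^3/N_k$ contains at least $n^2$ of them.

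All these layers are regular with probability $1-o(1)$. Indeed, half-spaces cut out at most $2^{d^2}$ subsets of $\{0,1\}^d$ [4]. By Chernoff's bound, each subset violates the condition with probability at most $e^{-n^3/8}$, and $d^2=o(n^3)$. A repeated sample has probability at most $N_k^2/|U_{ik}|\le\omega^{-2}n^{-n}$. A union bound over the $r\ell$ layers gives the claim.

For $\mathbf u\in\mathbb R^d$, let $\boldsymbol\xi$ and $\boldsymbol\Delta$ be given by Proposition 5 for the weights on the blocks. We say that $\mathbf u$ *guesses* the digit $w_{ik}$ if

$$\Big|\xi_i+\sum_{j\le k}\xi_{r+j}\,w_{ij}\Big|<-\xi_{r+k}. \tag{9}$$

Given $\mathbf u$ and $w_{i1},\dots,w_{i,k-1}$, at most two integers $w_{ik}$ satisfy (9).

**Proposition 7.** *Fix the digits, a regular layer $X_{ik}$, and weights $\mathbf u$ that give distinct scores to all binary vectors. Suppose that $\mathbf u$ does not guess $w_{ik}$. With probability $1-O(n^{-4})$ over the layers $X_{ik'}$ with $k'>k$, all their vectors score lower than the $n^2$ best vectors of $X_{ik}$.*

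**Proof.** Since (9) fails, one of the two vectors

$$\mathbf g=\pm(\mathbf e_i,\,w_{i1},\dots,w_{ik},\,0,\dots,0)+\mathbf e_{r+k}$$

satisfies $\boldsymbol\xi^\intercal\mathbf g\ge0$. Moreover, $\|\boldsymbol\Delta\mathbf g\|_\infty\le\|\mathbf g\|_1\le n^7$. By the definitions of $V_{ik}$ and $R_k$, the translation

$$(\mathbf v,\mathbf y)\mapsto(\mathbf v+\mathbf g,\ \mathbf y+\boldsymbol\Delta\mathbf g)$$

maps the disjoint union $\bigcup_{k'>k}U_{ik'}$ injectively into $U_{ik}$.

Let $\tau$ be the $n^2$th largest score in $X_{ik}$. Let $f(\mathbf v,\mathbf y)$ be the probability that tag $i$ followed by $\mathbf E(\mathbf v,\mathbf y)$ scores more than $\tau$. Regularity gives

$$\beta_k\sum_{U_{ik}}f=N_k\,P_{ik}[\mathbf u^\intercal\mathbf x>\tau]<n^3.$$

By Proposition 5 and (8), the expected number of samples from the later layers that score more than $\tau$ is

$$\sum_{k'>k}\beta_{k'}\sum_{U_{ik'}}f\ \le\ n^{-7}\beta_k\sum_{U_{ik}}(Cf+\omega)\ \le\ n^{-7}(Cn^3+1).$$

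None of these samples scores exactly $\tau$, because the layers are disjoint. Markov's inequality completes the proof. □

### 3.3. Progress of an algorithm

A *query* to a set of binary vectors is a pair $(\mathbf u,j)$ with $j\le n^2$. Its answer is the vector of $j$th largest score, if there is one, with ties broken lexicographically. As is customary for chain constructions [16], we compare the true run with an auxiliary run in which information is released gradually.

**Proposition 8.** *Let $q:=\lfloor r\ell/20\rfloor$. Run any algorithm on $X$ and on $X^-$ with the same random choices. With probability at least $9/10-o(1)$, its first $q$ queries receive the same answers in both runs.*

**Proof.** Fix the random choices of the algorithm. A sufficiently small lexicographic perturbation of $\mathbf u$ changes no answer. We may thus assume that each query gives distinct scores to all binary vectors.

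The auxiliary run maintains counters $\kappa_i\in\{0,\dots,\ell\}$, initially zero. Layer $X_{ik}$ is *open* if $k\le\kappa_i+1$, and *closed* otherwise. Each of the first $q$ queries $(\mathbf u,j)$ is processed in three steps.

1. For each $i$, increase $\kappa_i$ as long as $\kappa_i<\ell$ and $\mathbf u$ guesses $w_{i,\kappa_i+1}$. Each such increase is a *hit*.
2. Return the $j$th best vector of the open layers. Stop if there is none.
3. If the returned vector belongs to family $i$ and $\kappa_i<\ell$, increase $\kappa_i$.

*The auxiliary answers are correct.* Condition on the digits. Layers never close, so the history up to step 2 of a query depends only on the layers that are then open. Given this history and these layers, the closed layers keep their original distribution.

For every $i$ with $\kappa_i<\ell$, the query does not guess $w_{i,\kappa_i+1}$. Proposition 7 therefore applies if $X_{i,\kappa_i+1}$ is regular. There are $qr\le n^3$ pairs of a query and a family. With probability $1-o(1)$, no vector of a closed layer is ever among the $n^2$ best vectors of $X$ at step 2. Call this event $\mathcal E$.

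*There are few hits.* We now treat the digits as random. Generate the instance by first drawing a version of each $X_{ik}$ for every possible prefix $(w_{i1},\dots,w_{ik})$, and then drawing the digits. The last layers do not depend on the digits. Fix all these versions.

To a run with at least $q$ hits, attach a *record* with two parts. The first lists the query and the family of each of the first $q$ hits. The second lists the family of each answer and its rank within the open layers of that family, padded arbitrarily to $q$ answers. There are at most $(qr)^q(rn^2)^q$ records.

Given a record, we can replay the run up to its $q$th hit while reading a digit only when its counter increases. Indeed, the digits read by the end of step 3 determine the layers of the answering family that were open in step 2. The recorded rank then determines the answer, and hence the next query.

In this replay, each newly read digit is uniform given the earlier ones. By (9), each recorded hit is a true guess with conditional probability at most $2n^{-6}$. The probability of at least $q$ hits is therefore at most

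$$(qr)^q(rn^2)^q(2n^{-6})^q=(2qr^2/n^4)^q=o(1).$$

*Conclusion.* With probability $1-o(1)$, the final counters sum to at most $2q$. At most $2q/\ell\le r/10$ last layers are then ever opened. The index $i^*$ is independent of the auxiliary run. With probability at least $9/10-o(1)$, event $\mathcal E$ thus holds and $X_{i^*,\ell+1}$ remains closed. In that case, the auxiliary answers are correct for both $X$ and $X^-$. □

## 4. Convergence rates

### 4.1. The number of generated columns

**Theorem 1.** *For all sufficiently large $m$ and all $0\le\varepsilon\le m^{-21}$, the bounds (2) hold. In particular,*

$$\Omega(m^2/\log^{10}m)\ \le\ Q(m,0)\ \le\ O(m^2\log m).$$

*The upper bounds are attained by a deterministic algorithm that also returns a feasible solution of cost at most $z^\star+\varepsilon$.*

**Proof.** *Lower bound.* Let $n$ be the largest power of two with $42n\log^2n\le m$, and take

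$$\ell:=\min\big\{\ell_{\max},\ \lfloor\log(1/\varepsilon)/(21\log n)\rfloor\big\}\ \ge1.$$

Turn each $\mathbf x\in X$ into the column $(\mathbf x,\mathbf 1-\mathbf x)$, extended to $m$ rows by copies of its first entry. Add the $m$ unit vectors. This defines an instance of (1), and $X^-$ defines a second one in the same way.

Consider a feasible solution of either instance, of cost $2+\eta$. Let $\Lambda$ be its total weight on the non-unit columns. Adding two complementary rows shows that their two unit columns have total weight at least $2-\Lambda$. There are $d$ such pairs of rows, so

$$\eta\ge0,\qquad d(2-\Lambda)\le2+\eta-\Lambda.$$

It follows that $2-\Lambda\le\eta$, and that the unit columns have total weight at most $2\eta$. If $\eta<1/4$, let $\bar{\mathbf x}$ be the weighted average of the vectors $\mathbf x$ used by the solution.Each coordinate of $\bar{\mathbf x}$ and of $\mathbf 1-\bar{\mathbf x}$ is at least $(1-2\eta)/(2+\eta)\ge\frac12-2\eta$. Thus $\|\bar{\mathbf x}-\frac12\mathbf 1\|_\infty\le2\eta$. Proposition 6 now gives

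$$z^\star=2\ \text{ for }X,\qquad z^\star\ge2+\tfrac12n^{-20\ell}>2+2\varepsilon\ \text{ for }X^-. \tag{10}$$

The reduced cost of a non-unit column is an affine function of $\mathbf x$. A pricing call for $j\le q$ columns is therefore simulated by $j$ queries.

Suppose that an algorithm generates at most $q/5$ columns in expectation on every instance. Its run on $X$ generates more than $q$ with probability at most $1/5$. By Proposition 8, its outputs on the two instances coincide with probability at least $7/10-o(1)$. However, both outputs are correct with probability at least $1/3$, and (10) then forces them to differ. This is a contradiction for large $m$.

Hence $Q(m,\varepsilon)=\Omega(r\ell)$. Since $r=\Theta(m/\log^3m)$ and $\ell_{\max}=\Theta(m/\log^7m)$, the lower bound follows.

*Upper bound.* First let $\varepsilon>0$. Start with the simplex $\{\boldsymbol\pi:\boldsymbol\pi\le\mathbf 1,\ \mathbf 1^\intercal\boldsymbol\pi\ge0\}$, whose volume is at most $e^m$. Price at the center of gravity $\hat{\boldsymbol\pi}$ of the current polytope, with $j=1$. If the returned column $\mathbf a$ has negative reduced cost, store it and impose $\mathbf a^\intercal\boldsymbol\pi\le1$. Otherwise, $\hat{\boldsymbol\pi}$ is dual feasible, and we impose $\mathbf 1^\intercal\boldsymbol\pi\ge\mathbf 1^\intercal\hat{\boldsymbol\pi}$. By Grünbaum's theorem [9], each step multiplies the volume by at most $1-1/e$.

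Let $z'\le m$ be the value of the *MP* restricted to the stored and unit columns, and let $\boldsymbol\pi'$ be an optimal dual solution. Suppose that $z'>z^\star+\varepsilon$. Every point of the cube

$$(1-\varepsilon/m)\,\boldsymbol\pi'+(\varepsilon/m)\,[0,1/m]^m$$

is feasible for the restricted dual and has value greater than $z^\star$. No point of this cube has been cut off, and its volume is $(\varepsilon/m^2)^m$. Thus $z'\le z^\star+\varepsilon$ after $O(m\log(m/\varepsilon))$ steps.

By Hadamard's inequality, $z'$ and $z^\star$ have denominators at most $m^{m/2}$. Any accuracy below $m^{-m}$ therefore gives $z'=z^\star$, which takes $O(m^2\log m)$ steps. □

### 4.2. Special cases

**Linear fractional approximations.** On (1), the initial approximation of [2] uses an upper bound $UB\ge z^\star$ and has value

$$\mu^0=\min\Big\{\frac{\mathbf 1^\intercal\boldsymbol\lambda-UB}{\mathbf 1^\intercal\boldsymbol\lambda}:\ \mathbf A\boldsymbol\lambda=\mathbf 1,\ \boldsymbol\lambda\ge\mathbf 0\Big\}=1-\frac{UB}{z^\star}.$$

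It determines $z^\star$, and its linear programming version uses the same pricing oracle. By Theorem 1, this single approximation can require $\Omega(m^2/\log^{10}m)$ columns. A small number of approximations is thus compatible with a nearly quadratic amount of pricing.

**Set covering.** The inequality for $X^-$ in (10) uses only $\mathbf A\boldsymbol\lambda\ge\mathbf 1$, as does the bound $z^\star\ge2$. The lower bound therefore also holds for unit-cost set covering master problems.

**Binary polytopes.** Membership in a rational polytope reduces to polynomially many linear optimizations [8]. Propositions 6 and 8 determine the exponent for binary polytopes. In dimension $d$, deciding with probability at least $2/3$ whether the polytope contains $\frac12\mathbf 1$ requires $\Omega(d^2/\log^{10}d)$ calls to a linear optimization oracle in the worst case. Dimensions not of the form in Section 3.1 are obtained by repeating a coordinate. Conversely, $O(d^2\log d)$ calls suffice: form the columns $(\mathbf x,\mathbf 1-\mathbf x)$ and test whether $z^\star=2$.

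These results concern worst-case instances and oracle access. They do not restrict algorithms that exploit an explicit description of the pricing problem. For exact solution, a factor of $\log^{11}m$ remains between the two bounds of Theorem 1.
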